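# THE TOTAL RISK OF THE HIGHEST POSTERIOR MODEL WITH POLYNOMIALLY MANY CORRELATED PREDICTORS

Claude

*Autonomous unpublished manuscript*

Dey, Ishwaran, and Rao (2008) proved that the highest posterior model of a spike and slab hierarchy is consistent when the design is orthogonal and the number of predictors $K$ is fixed. We determine, in probability and with exact constants, how many predictors it misclassifies when $K$ grows polynomially in the sample size $n$, except at one critical order of $K$. The covariates are Gaussian, with a correlation matrix whose eigenvalues are bounded away from zero and infinity. The true model and a common hypervariance are fixed, and the error variance is estimated to within $o_p(1/\log n)$. Under a uniform model prior, the count predicted by orthogonal theory remains correct as long as $K=o\{(n/\log n)^{3/2}\}$. For $K$ of larger order that prediction fails and a second explicit formula holds, which peaks at $n/(e\log n)$ and then decreases as predictors are added. At the critical order we obtain only the order of magnitude.

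## 1. INTRODUCTION

Consider the linear regression model

$$Y_i=x_i'\beta+\varepsilon_i,\qquad i=1,\dots,n, \tag{1}$$

with $K$ predictors. Let $\alpha_0$ index the $K_0<K$ nonzero coefficients. A standard Bayesian estimate of $\alpha_0$ is the subset $\hat\alpha$ whose model has the highest posterior probability. We measure its performance by

$$R_n=|\hat\alpha\setminus\alpha_0|+|\alpha_0\setminus\hat\alpha|,$$

which we call the realized total risk.

Dey, Ishwaran, and Rao (2008), hereafter DIR, studied this procedure for fixed $K$ and $X'X=nI$. Their Theorem 2 shows that $\hat\alpha$ is consistent. It also shows that models containing $\alpha_0$ (Category II) dominate models omitting a true predictor (Category I). From simulations they suggested that the orthogonal theory might be approximately valid under correlation.

We replace the consistency statement by the asymptotics of $R_n$ itself, for correlated predictors and for $K$ up to any power of $n$. The difficulty is that the posterior no longer factorizes. The model $\hat\alpha$ solves a nonconvex problem, and it can contain so many predictors that their sample Gram matrix cannot be replaced by its expectation.

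### 1.1. Earlier Work

Most theory for growing $K$ gives conditions under which $R_n=0$ with probability tending to one. See Chen and Chen (2008), Narisetty and He (2014), Castillo, Schmidt-Hieber, and van der Vaart (2015), Rossell (2022), and Li and Lu (2026). Chen and Chen (2008) and Johnson and Rossell (2012) pointed out that BIC and priors of the present type lose consistency once $K$ outgrows $\sqrt n$.

Less is known outside the consistent regime. Butucea, Ndaoud, Stepanova, and Tsybakov (2018) found exact minimax risks in the orthogonal sequence model. Ji and Jin (2012) and Jin, Zhang, and Zhang (2014) evaluated the risk of subset selection up to logarithmic factors, for rare weak signals and particular sparse correlation matrices. Fan, Shao, and Zhou (2018) obtained the law of the best spurious fit for subsets whose size is at most a small power of $n$.

For much larger subsets the closest work is on sparse regression codes, which attain the Gaussian rate–distortion function with independent columns (Venkataramanan, Joseph, and Tatikonda, 2014; Venkataramanan, Sarkar, and Tatikonda, 2014). That work suggests the leading form of our second formula.

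To our knowledge, the exact first-order total risk in the inconsistent regime, and the point at which the orthogonal theory breaks down, have not been obtained for $K>n$, even with independent predictors.

### 1.2. Outline

Section 2 describes the hierarchy and the assumptions. Section 3 contains the main theorem, and Section 4 extends it to weak signals and nonrandom designs. Section 5 is a discussion. Proofs are in the Appendixes.

## 2. SPIKE AND SLAB MODELS

Each predictor enters the model $M_\alpha$ independently with prior probability $w=w_n$. The choice $w=1/2$ gives the uniform prior. Given $M_\alpha$, the included coefficients are independent $N(0,\gamma)$, where the hypervariance $\gamma>0$ is fixed. As in DIR, the working likelihood is normal with a plug-in variance $\hat\sigma^2$. Up to a term free of $\alpha$, $-2\log\pi(M_\alpha\mid Y)$ equals

$$\Lambda(\alpha)=\min_b\Big\{\frac{\|Y-X_\alpha b\|^2}{\hat\sigma^2}+\frac{\|b\|^2}{\gamma}\Big\}+\log\det\Big(I+\frac{\gamma}{\hat\sigma^2}X_\alpha'X_\alpha\Big)+2|\alpha|\log\frac{1-w}{w}. \tag{2}$$

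Thus $\hat\alpha$ minimizes $\Lambda$ over all $2^K$ subsets, with no cap on model size. We assume the following, for fixed $\kappa<\infty$ and $\sigma^2>0$.

- **(A1)** The $x_i$ are independent $N(0,\Sigma)$, where $\Sigma=\Sigma_n$ is a correlation matrix with eigenvalues in $[1/\kappa,\kappa]$.
- **(A2)** The vector $\varepsilon$ is independent of $X$. Both $\|\varepsilon\|^2/n$ and $\hat\sigma^2$ equal $\sigma^2+o_p(1/\log n)$.
- **(A3)** $\log K=O(\log n)$, $w\le 1/2$, and $\log(1/w)=O(\log n)$.
- **(A4)** $K_0$ and the nonzero coefficients do not depend on $n$.

Condition (A1) covers the correlations $\rho^{|j-k|}$ used in the simulations of DIR. The errors need not be normal: independent centered errors with variance $\sigma^2$ and bounded fourth moments satisfy their part of (A2). For $\hat\sigma^2$ one may take $n^{-1}$ times the smallest residual sum of squares among models of size at most $\log n$, by Lemma 3(ii) in Appendix A.

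## 3. TOTAL RISK OF THE HIGHEST POSTERIOR MODEL

### 3.1. Main Result

Let $p(u)=P\{\chi_1^2>u\}$, so that $p(u)\sim\{2/(\pi u)\}^{1/2}e^{-u/2}$ as $u\to\infty$. Define

$$c=\log\frac{n\gamma}{\sigma^2}+2\log\frac{1-w}{w},\qquad \mu=Kp(c),\qquad \theta=\frac{\mu c^2}{n}.$$

Here $c\asymp\log n$ is the BIC-like penalty per predictor, and $\mu$ is the number of false inclusions predicted by orthogonal theory. Also put

$$c_*=c+2\max(\log\theta,0),\qquad m_*=\frac{n}{c_*}\log\frac{c_*}{c}.$$

**THEOREM 1.** *Assume (A1)–(A4).*

*(i) With probability tending to one, $M_{\hat\alpha}$ is a Category II model.*

*(ii) If $\mu\to\mu_0\in[0,\infty)$, then $R_n$ converges in distribution to a Poisson variable with mean $\mu_0$.*

*(iii) If $\mu\to\infty$ and $\theta\to0$, then $R_n/\mu\to1$ in probability.*

*(iv) If $\theta\to\infty$, then $R_n/m_*\to1$ and $R_n/\mu\to0$ in probability.*

*(v) If $\theta$ is bounded away from zero and infinity, then $R_n/\mu$ and $\mu/R_n$ are bounded in probability.*

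*In particular, $P\{\hat\alpha=\alpha_0\}\to1$ if and only if $\mu\to0$.*

Fixed $K$ falls under (ii) with $\mu_0=0$. The main contribution is (iii) and (iv). Neither limit depends on $\Sigma$.

### 3.2. The Uniform Prior

When $w=1/2$,

$$\mu\sim\sigma\Big(\frac{2}{\pi\gamma}\Big)^{1/2}\frac{K}{(n\log n)^{1/2}},\qquad \theta\asymp K\Big(\frac{\log n}{n}\Big)^{3/2}.$$

Consistency therefore ends at $K\asymp(n\log n)^{1/2}$, whereas the orthogonal count survives until $K\asymp(n/\log n)^{3/2}$. Substitution in Theorem 1 gives the following.

**COROLLARY 1.** *Assume (A1), (A2), and (A4), with $w=1/2$ and $K=\lfloor n^a\rfloor$ for a fixed $a>0$. If $a\le1/2$, then $P\{R_n=0\}\to1$. Otherwise*

$$R_n=\{1+o_p(1)\}\times\begin{cases}\sigma\{2/(\pi\gamma)\}^{1/2}\,n^{a-1/2}(\log n)^{-1/2},&1/2<a<3/2,\\[3pt] 3n(\log\log n)(\log n)^{-2},&a=3/2,\\[3pt] \dfrac{\log(2a-2)}{2a-2}\cdot\dfrac{n}{\log n},&a>3/2.\end{cases}$$

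The last expression is largest at $a=1+e/2$, where it equals $n/(e\log n)$. Beyond that point, adding noise predictors lowers the total risk.

### 3.3. Why There Are Two Regimes

Informally, each selected noise predictor explains about $c\sigma^2$ of the sum of squares. Selecting $m$ of them shrinks the residual sum of squares by a fraction $mc/n$, which lowers the gain from the next predictor by about $\sigma^2mc^2/n$. A change of order one in the threshold changes $p(c)$ by a constant factor. The relevant scale is therefore $m\asymp n/c^2$, that is, $\theta\asymp1$.

Above this scale, the best $m$ predictors leave a residual sum of squares of about $n\sigma^2e^{-mc_*/n}$. Minimizing $ne^{-mc_*/n}+cm$ gives $m_*$.

## 4. WEAK SIGNALS AND NONRANDOM DESIGNS

The two formulas need no lower bound on the nonzero coefficients. The first also holds for nonrandom designs without orthogonality.

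**THEOREM 2.**

*(i) Assume (A1)–(A3), and let $\beta$ and $K_0$ depend on $n$ with $\|\beta\|=O(1)$. Then Theorem 1(iii) holds if $K_0\log n=o(\mu)$, and Theorem 1(iv) holds if $K_0\log n=o(m_*)$.*

*(ii) Let $X$ be nonrandom with $X'X=n\Sigma$, where $\Sigma$ is as in (A1). Let the errors be independent $N(0,\sigma^2)$, and assume (A2)–(A4). Then $\theta\to0$, and parts (i)–(iii) of Theorem 1 hold.*

## 5. DISCUSSION

For false inclusions, Theorem 1 confirms the suggestion of DIR that the orthogonal theory carries over to correlated designs, and it shows how far the theory reaches. Population correlation with a bounded spectrum has no first-order effect. The theory breaks down at the same order of $K$ whether or not the predictors are correlated.

Several questions remain. We have not identified the constant in part (v). We have not treated superpolynomial $K$, rescaled hierarchies, or the pairwise comparisons within a category that DIR also consider. Our limits concern $R_n$ in probability or in distribution, rather than its expectation. Because the transition involves powers of $\log n$, convergence near it is likely to be slow.

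## REFERENCES

Bolthausen, E. (2014) An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Communications in Mathematical Physics* 325, 333–366.

Butucea, C., M. Ndaoud, N.A. Stepanova, & A.B. Tsybakov (2018) Variable selection with Hamming loss. *Annals of Statistics* 46, 1837–1875.

Castillo, I., J. Schmidt-Hieber, & A. van der Vaart (2015) Bayesian linear regression with sparse priors. *Annals of Statistics* 43, 1986–2018.

Chen, J. & Z. Chen (2008) Extended Bayesian information criteria for model selection with large model spaces. *Biometrika* 95, 759–771.

Davidson, K.R. & S.J. Szarek (2001) Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, 317–366. North-Holland.

Dey, T., H. Ishwaran, & J.S. Rao (2008) An in-depth look at highest posterior model selection. *Econometric Theory* 24, 377–403.

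Fan, J., Q.-M. Shao, & W.-X. Zhou (2018) Are discoveries spurious? Distributions of maximum spurious correlations and their applications. *Annals of Statistics* 46, 989–1017.

Ji, P. & J. Jin (2012) UPS delivers optimal phase diagram in high-dimensional variable selection. *Annals of Statistics* 40, 73–103.

Jin, J., C.-H. Zhang, & Q. Zhang (2014) Optimality of graphlet screening in high dimensional variable selection. *Journal of Machine Learning Research* 15, 2723–2772.

Johnson, V.E. & D. Rossell (2012) Bayesian model selection in high-dimensional settings. *Journal of the American Statistical Association* 107, 649–660.

Kleitman, D.J. & K.J. Winston (1982) On the number of graphs without 4-cycles. *Discrete Mathematics* 41, 167–172.

Li, H. & X. Lu (2026) Bernstein–von Mises theorem for sparse generalized linear models. arXiv:2605.27137.

Muirhead, R.J. (1982) *Aspects of Multivariate Statistical Theory*. Wiley.

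Narisetty, N.N. & X. He (2014) Bayesian variable selection with shrinking and diffusing priors. *Annals of Statistics* 42, 789–817.

Rossell, D. (2022) Concentration of posterior model probabilities and normalized $L_0$ criteria. *Bayesian Analysis* 17, 565–591.

Venkataramanan, R., A. Joseph, & S. Tatikonda (2014) Lossy compression via sparse linear regression: Performance under minimum-distance encoding. *IEEE Transactions on Information Theory* 60, 3254–3264.

Venkataramanan, R., T. Sarkar, & S. Tatikonda (2014) Lossy compression via sparse linear regression: Computationally efficient encoding and decoding. *IEEE Transactions on Information Theory* 60, 3265–3278.

## APPENDIX A: Proofs

By scaling, take $\sigma=1$, and assume $\kappa\ge2$. The letters $C$ and $\eta$ denote positive constants that may change from line to line. "W.h.p." means with probability tending to one. Error terms are uniform over the stated range of models. We write $P_\alpha$ for the projection onto the columns of $X_\alpha$ and $\mathrm{RSS}_\alpha=\|(I-P_\alpha)Y\|^2$.

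Throughout, $A\subseteq\alpha_0^c$, $m=|A|$, $N=n-K_0$, and

$$\Delta(A)=\Lambda(\alpha_0)-\Lambda(\alpha_0\cup A).$$

Let $\tilde\Sigma$ be the conditional covariance of the noise predictors given the true ones. Write $v_k$ for its diagonal entries and $\Omega$ for its correlation matrix. Then $1/\kappa\le v_k\le1$ and $\sum_k(1-v_k)\le CK_0$. The eigenvalues of $\Omega$ lie in $[1/\kappa,\kappa^2]$, so $\sum_j\Omega_{jk}^2\le\kappa^2$ and $|\Omega_{jk}|\le\rho_0:=1-1/\kappa$ for $j\neq k$.

Choose an orthonormal basis for the orthogonal complement of the columns of $X_{\alpha_0}$, with first vector along $(I-P_{\alpha_0})\varepsilon$. Express the projected noise columns in this basis and divide column $k$ by $v_k^{1/2}$. The resulting matrix $W$ has $N$ independent $N(0,\Omega)$ rows. Call its first row $z$, and put

$$q_A=z_A'\Omega_A^{-1}z_A,\qquad d_A=-\log\det\tilde\Sigma_A\ge0.$$

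Let $Q_A/N$ be the squared length of the projection of the first coordinate vector $e_1$ onto the columns of $W_A$. For $m<N$,

$$\mathrm{RSS}_{\alpha_0}-\mathrm{RSS}_{\alpha_0\cup A}=\frac{\mathrm{RSS}_{\alpha_0}}{N}Q_A,\qquad Q_A=\frac{Nq_A}{q_A+\chi_A}, \tag{A.1}$$

where $\chi_A$ is $\chi^2_{N-m}$ conditionally on $z$. This follows from the Sherman–Morrison formula and the fact that $a'\Omega_A^{-1}a/a'U^{-1}a\sim\chi^2_{N-m}$ for fixed $a\ne0$ and $U\sim\text{Wishart}(N-1,\Omega_A)$ (Muirhead, 1982, Thm. 3.2.12). Unconditionally, $1-Q_A/N$ is $\text{Beta}((N-m)/2,m/2)$.

Put $\ell=c_*-c$, $M=\lceil2n/c\rceil$, $M_1=n(\log c)^3/c^2$, and

$$\psi(m)=N(1-e^{-mc_*/N})-cm.$$

We use $N$ in place of $n$ in the definition of $m_*$. This does not affect the theorems, and it makes $m_*$ the maximizer of $\psi$. By (A3), $c_*/c$ is bounded. Hence $\psi''\le-\eta c^2/n$ on $[0,M]$, and on that interval

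$$m_*\asymp\frac{n\ell}{c^2},\qquad \psi(m)\le\ell m-\eta\frac{c^2m^2}{n},\qquad \psi(m)\le\psi(m_*)-\eta\frac{c^2}{n}(m-m_*)^2. \tag{A.2}$$

**LEMMA 1.**

*(i) For a square-integrable $f$ and any index set $I$, $\operatorname{Var}\sum_{k\in I}f(z_k)\le\kappa^2\sum_{k\in I}\operatorname{Var}f(z_k)$.*

*(ii) Let $f$ be odd, vanish on $[-\sqrt u,\sqrt u]$, and satisfy $|f(x)|\le|x|$. If $Z,Z'$ are jointly standard normal with correlation $|\varrho|\le\rho_0$, then $|Ef(Z)f(Z')|\le C|\varrho|\,p(u)e^{-\eta u}$.*

**Proof.** Expand $f$ in Hermite polynomials. Part (i) follows because every positive integer Hadamard power of a correlation matrix has norm at most that of the matrix.

In (ii) the expectation is an odd power series in $\varrho$ with nonnegative coefficients. Its modulus is thus at most $|\varrho|/\rho_0$ times its value at $\rho_0$. At that correlation, $P\{Z^2>u,Z'^2>u\}\le4e^{-u/(1+\rho_0)}$. Since $1/(1+\rho_0)>1/2$, Hölder's inequality finishes the proof. ■

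The next lemma removes the population correlation. Define

$$F_\lambda(u)=\frac2\lambda\log\sum_Ae^{\lambda(q_A+d_A-um)/2},\qquad F_\infty(u)=\max_A(q_A+d_A-um),\qquad S(u)=\sum_k(z_k^2-u)_+.$$

**LEMMA 2.** *Let $u\asymp\log n$. For each fixed $\lambda>1$,*

$$E\{F_\lambda(u)-S(u)\}_+\le\{\epsilon(\lambda)+o(1)\}\{1+Kp(u)\},\qquad\epsilon(\lambda)=\frac{2\pi}{\lambda\sin(\pi/\lambda)}-2.$$

*Moreover, $E|F_\infty(u)-S(u)|=o\{1+Kp(u)\}$, and $F_\lambda(u)=O_p\{1+Kp(u)\}$ for $1<\lambda\le\infty$.*

**Proof.** We split each model into a nearly orthogonal part and a core, and we show that there are few cores. Describing a set by a small subset that confines the rest is the idea behind the container method of Kleitman and Winston (1982).

*Step 1: Extracting the core.* Let $\delta=u^{-2}$. Given $A$, let $b=\Omega_A^{-1}z_A$, so that $q_A=2b'z_A-b'\Omega_Ab$. Subvectors of $b$ are extended by zeros when needed. There is $C_1$ such that $-\log t\le1-t+C_1(t-1)^2$ for $t\ge1/\kappa$. Therefore

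$$q_A+d_A\le\sum_{k\in A}(2b_kz_k-b_k^2-\log v_k)+\sum_{j,k\in A,\ j\ne k}\omega_{jk},\qquad\omega_{jk}=-b_jb_k\Omega_{jk}+C_1\Omega_{jk}^2.$$

Keeping $b$ fixed, repeatedly delete an index $k$ whose total weight to the other remaining indices is at most $\delta(1+b_k^2)$. The process ends at a possibly empty set $B$ with

$$\sum_{j\in B\setminus\{k\}}\omega_{jk}>\delta(1+b_k^2)\qquad\text{for all }k\in B. \tag{A.3}$$

Each deletion lowers the double sum by at most $2\delta(1+b_k^2)$. Put $h_k=z_k^2/(1-2\delta)+2\delta-\log v_k-u$. Then

$$q_A+d_A-um\le\sum_{k\in A\setminus B}h_k+\big[2b_B'z-b_B'\Omega b_B-(u-C)|B|\big].$$

Let $\mathcal B$ be the nonrandom family of sets $B$, including $\emptyset$, for which (A.3) holds for some vector with $\|b_B\|^2\le u^2|B|$. If our $b_B$ meets this bound, then $B\in\mathcal B$ and the bracket is at most $q_B-(u-C)|B|$. Otherwise the bracket is at most $2q_B-u^2|B|/(2\kappa)$, because $2b_B'z-b_B'\Omega b_B/2\le2q_B$. Define

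$$T=\sum_{B\in\mathcal B}e^{0.45\{q_B-(u-C)|B|\}},\qquad T'=\sum_Be^{0.2\{2q_B-u^2|B|/(2\kappa)\}}.$$

Both sums contain the term 1. The map $A\mapsto(A\setminus B,B)$ is injective, and $\sum y_i^r\le(\sum y_i)^r$ for $y_i\ge0$ and $r\ge1$. It follows that

$$F_\lambda(u)\le\frac2\lambda\sum_k\log(1+e^{\lambda h_k/2})+\frac{\log T}{0.45}+\frac{\log T'}{0.2}. \tag{A.4}$$

*Step 2: Counting cores.* Take $B\in\mathcal B$ of size $s\ge1$, with a corresponding vector $b$. Split $B$ into two parts so as to maximize the weight between them. Moving one index cannot increase this weight. By (A.3), every $k$ therefore has weight greater than $\delta(1+b_k^2)/2$ to the opposite part.

Let $D$ be the smaller part, so $1\le|D|\le s/2$. Since $1+b_k^2\ge2|b_k|$, each $k\in B\setminus D$ satisfies

$$C_1\sum_{j\in D}\Omega_{jk}^2>\delta/4\qquad\text{or}\qquad|(\Omega b_D)_k|>\delta/2.$$

Round the entries of $b_D$ toward zero to multiples of $\delta^2$, obtaining $\tilde b$. For large $n$, at most $16\kappa^4\delta^2s\le s/4$ coordinates of $\Omega(b_D-\tilde b)$ exceed $\delta/4$ in modulus. Adjoin those lying in $B$ to $D$, obtaining $D'$ with $|D'|\le3s/4$. The rest of $B$ lies in

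$$\Big\{k:\ C_1\sum_{j\in D}\Omega_{jk}^2>\delta/4\ \text{ or }\ |(\Omega\tilde b)_k|>\delta/4\Big\}.$$

This set is determined by $(D,\tilde b)$ and has at most $Cu^6s$ elements. Given $D'$, there are at most $2^s$ choices for $D$, at most $(Cu^5)^s$ for $\tilde b$, and at most $(Cu^6)^s$ for $B\setminus D'$. For large $n$, the number of sets of size $s$ in $\mathcal B$ is thus at most

$$u^{12s}\sum_{1\le i\le3s/4}\binom Ki.$$

*Step 3: Taking expectations.* Each $q_B$ is $\chi^2_{|B|}$. With $\xi=Cu^{12}e^{-0.45u}$,

$$ET\le1+\sum_{i\ge1}\binom Ki\sum_{s\ge4i/3}\xi^s\le\exp(2K\xi^{4/3}),\qquad ET'\le\big(1+\sqrt5\,e^{-u^2/(10\kappa)}\big)^K.$$

Since $\xi^{4/3}=O(u^{16}e^{-0.6u})$, Jensen's inequality shows that $E\log T$ and $E\log T'$ are $o\{Kp(u)\}$.

Next use the $\chi_1^2$ density and dominated convergence. Because $\lambda>1$, the region $z_k^2<u/2$ contributes $o\{p(u)\}$. Uniformly in $k$,

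$$E\log(1+e^{\lambda h_k/2})\sim\frac{p(u)}{\sqrt{v_k}}\int_{-\infty}^\infty\log(1+e^{\lambda h/2})\frac{e^{-h/2}}2\,dh=\frac{p(u)}{\sqrt{v_k}}\cdot\frac{\pi}{\sin(\pi/\lambda)}.$$

Also $(2/\lambda)\log(1+e^{\lambda h_k/2})\ge(z_k^2-u)_+$, whose mean is asymptotic to $2p(u)$. The factors $v_k^{-1/2}$ add only $O\{K_0p(u)\}$ to the total. The first assertion now follows from (A.4), and the $O_p$ bound follows from it.

Since $F_\infty\le F_\lambda$ and $\epsilon(\lambda)\to0$ as $\lambda\to\infty$, we get $E(F_\infty-S)_+=o\{1+Kp(u)\}$. For the other direction take $b_k=z_k1\{z_k^2>u\}$. Then

$$F_\infty(u)\ge S(u)-\sum_{j\ne k}\Omega_{jk}b_jb_k.$$

By Lemma 1(ii), the last sum has mean $o\{Kp(u)\}$. The identity $|y|=2y_+-y$ completes the proof. ■

**LEMMA 3.**

*(i) W.h.p., the eigenvalues of $X_\alpha'X_\alpha/n$ lie in $[1/C,C]$ for all $|\alpha|\le3M$, and $|\hat\alpha|<M$.*

*(ii) W.h.p., for all $A$ with $m\le M$,*

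$$Q_A\le-N\log(1-Q_A/N)\le\min\{Cmc,\ m(c_*+C\log c)+n/c^2\}.$$

*(iii) The following expansions hold:*

$$\Lambda(\alpha)=\mathrm{RSS}_\alpha/\hat\sigma^2+c|\alpha|+O_p(1+|\alpha|),\qquad|\alpha|\le3M, \tag{A.5}$$

$$\Delta(A)=Q_A-cm+O_p(1+m),\qquad m\le M, \tag{A.6}$$

$$\Delta(A)=Q_A+d_A-cm+o_p(1+m),\qquad m\le M_1. \tag{A.7}$$

**Proof.** For $s\le n$, the singular values of an $n\times s$ standard Gaussian matrix lie within $\sqrt s+t$ of $\sqrt n$, except with probability $2e^{-t^2/2}$ (Davidson and Szarek, 2001, Thm. II.13). There are at most $e^{Cn}$ models of size at most $3M$, so a union bound gives the upper eigenvalue bound.

For the lower bound, fix a small $r>0$ and take an $(r/C)$-net of the unit sphere for each model. Each net has $e^{o(n)}$ points. Since $P\{\chi_n^2\le4r^2n\}\le(4er^2)^{n/2}$, a union bound succeeds for small $r$. The upper bound then extends the estimate from the nets to the spheres.

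The singular value inequality also shows that $\Sigma_\alpha^{-1/2}(X_\alpha'X_\alpha/n)\Sigma_\alpha^{-1/2}\to I$ in probability, in operator norm and uniformly over $|\alpha|\le M_1+K_0=o(n/c)$.

With $\hat\beta_\alpha$ the least squares estimate, the first term of (2) equals

$$\mathrm{RSS}_\alpha/\hat\sigma^2+\hat\beta_\alpha'\{\gamma I+\hat\sigma^2(X_\alpha'X_\alpha)^{-1}\}^{-1}\hat\beta_\alpha. \tag{A.8}$$

Since $\|\hat\beta_\alpha\|^2\le C\|Y\|^2/n=O_p(1)$, this gives (A.5). The last two terms of (2) are nondecreasing under inclusion, so w.h.p. $\Lambda(\alpha)\ge M(c-C)>1.5n$ whenever $|\alpha|\ge M$. As $\Lambda(\alpha_0)=n+o_p(n)$, part (i) follows.

For $1\le m\le M$, the beta law gives

$$E(1-Q_A/N)^{-(N-2m)/2}=\frac{\Gamma(m/2)\Gamma(N/2)}{\Gamma(m)\Gamma((N-m)/2)}\le(CN/m)^{m/2}.$$

By Markov's inequality and a union bound, w.h.p. every such $A$ satisfies

$$-(N-2m)\log(1-Q_A/N)\le2m\log(eK/m)+m\log(Cn/m)+4\log n.$$

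This yields the bound $Cmc$, which is below $n/c^2$ when $m<n/c^4$. For larger $m$, use $2\log(K/n)\le c_*$ and $m/N=O(1/c)$. This proves (ii), using only the marginal beta laws.

By (A2), $\mathrm{RSS}_{\alpha_0}/(N\hat\sigma^2)=1+o_p(1/c)$. Hence (A.1), (A.5), and $Q_A\le Cmc$ give (A.6).

Finally, let $\alpha=\alpha_0\cup A$ with $m\le M_1$. Then $\|P_\alpha\varepsilon\|^2=o_p(n)$, so $\|\hat\beta_\alpha-\beta_\alpha\|=o_p(1)$. The second term of (A.8) is therefore $\|\beta\|^2/\gamma+o_p(1)$. The log determinant in (2) is $|\alpha|\log(n\gamma)+\log\det\Sigma_{\alpha_0}-d_A+o_p(|\alpha|)$. This proves (A.7). ■

The error of $\log c$ per predictor in Lemma 3(ii) is too large near the transition. Conditioning on $z$ removes it.

**LEMMA 4.** *Fix $\lambda>1$ and $L>0$, and let $u\asymp\log n$. With probability at least $1-e^{-L}-o(1)$, every $A$ with $m\le M_1$ satisfies*

$$Q_A+(1-\lambda/2)Q_A^2/N+d_A-um\le F_\lambda(u)+2L/\lambda+o(m).$$

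**Proof.** By (A.1), $Q_A\ge x$ is equivalent to $\chi_A\le q_A(N-x)/x$ for $0<x<N$. For $s\ge0$ we have $E(e^{-s\chi_A}\mid z)\le e^{-(N-m)(s-s^2)}$. Taking $s=\lambda x/\{2(N-x)\}$ gives

$$P\{Q_A\ge x\mid z\}\le e^{\lambda\{q_A-\phi_m(x)\}/2},\qquad\phi_m(x)=(N-m)\Big\{\frac{x}{N-x}-\frac\lambda2\frac{x^2}{(N-x)^2}\Big\}.$$

On $[0,Cmc]$ with $m\le M_1$, the function $\phi_m$ is increasing for large $n$, and

$$\phi_m(x)=x+(1-\lambda/2)x^2/N+O(xm/N+x^3/N^2).$$

The remainder is $O\{m(\log c)^6/c\}=o(m)$. By monotonicity, for any $z$-measurable $y$,

$$P\{\phi_m(Q_A)\ge y,\ Q_A\le Cmc\mid z\}\le e^{\lambda(q_A-y)/2}.$$

Take $y=um-d_A+F_\lambda(u)+2L/\lambda$. The right sides sum over $A$ to at most $e^{-L}$. Lemma 3(ii) removes the restriction $Q_A\le Cmc$. ■

We next construct a good model above the transition. The construction adapts the successive approximation of Venkataramanan, Sarkar, and Tatikonda (2014) to dependent columns, using the Gaussian conditioning technique of Bolthausen (2014).

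**LEMMA 5.** *If $\theta\to\infty$, then $\max_A\Delta(A)\ge\psi(m_*)-o_p(\ell m_*)$.*

**Proof.** Fix an integer $J$. Choose disjoint sets $I_1,\dots,I_J$ of $K_1=\lfloor(K-K_0)/J\rfloor$ noise predictors, and define $u$ by $JK_1p(u)=m_*$. Since $Kp(c_*)\asymp n/c^2$, (A.2) gives $u=c_*-O(\log\ell)$.

Let $f$ be odd, equal to 0 on $[0,\sqrt u]$, equal to 1 on $[\sqrt u+c^{-3},\infty)$, and linear in between. For a standard normal $Z$, put

$$V=K_1Ef(Z)^2,\qquad t=K_1E\{Zf(Z)\}/\sqrt{NV}.$$

Normal tail estimates give $V\sim m_*/J$ and

$$NJt^2=um_*\{1+O(1/c)\}=c_*m_*+o(\ell m_*). \tag{A.9}$$

In particular, $t$ is bounded. Let $\iota_1,\dots,\iota_{J+1}$ be the standard basis of $\mathbb R^{J+1}$. Define unit vectors by $r_1=\iota_1$ and $r_{j+1}=(r_j-t\iota_{j+1})/\sqrt{1+t^2}$. The vector $r_j$ is supported on its first $j$ coordinates.

Write $W=G\Omega^{1/2}$ with $G$ standard Gaussian. Starting from $e_1$, we build two orthonormal systems $(e_j)$ and $(o_j)$. Before round $j$ we have revealed $G'e_i$ and $Go_i$ for $i<j$, and these determine $e_j$. Conditionally, the block of $G$ between the orthogonal complements of the revealed directions is standard Gaussian. Round $j$ has three steps.

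1. Reveal $G'e_j$. Replace its component in the span of $o_1,\dots,o_{j-1}$ by an independent standard normal vector in that span. The result $g_j$ is $N(0,I)$ and independent of the past.
2. Set $\zeta_j=\sum_{i\le j}r_{j,i}g_i$. Let $b_j$ have entries $f\{(\Omega^{1/2}\zeta_j)_k\}$ for $k\in I_j$ and zeros elsewhere. Put $a_j=\Omega^{1/2}b_j$, and obtain $o_j$ from $a_j$ by Gram–Schmidt, choosing it arbitrarily in case of linear dependence.
3. Reveal $Go_j$. Write its component orthogonal to $e_1,\dots,e_j$ as $s_je_{j+1}$, where $s_j\ge0$ and $s_j^2\sim\chi^2_{N-j}$.

By construction,

$$Go_j=\sum_{i\le j}(g_i'o_j)e_i+s_je_{j+1}. \tag{A.10}$$

The $I_j$ are disjoint, so Lemma 1(ii) gives $Eb_i'\Omega b_j=V1\{i=j\}+O(m_*n^{-\eta})$. Since $f$ is $c^3$-Lipschitz, the Gaussian Poincaré inequality gives $\operatorname{Var}(b_i'\Omega b_j)=O(c^6m_*)$. As $m_*\ge n/c^2$ eventually,

$$a_i'a_j/V=1\{i=j\}+O_p(n^{-\eta}).$$

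Thus the $a_j$ are linearly independent w.h.p.

The variable $\zeta_j'a_j$ has mean $t\sqrt{NV}$, and its variance is $O(cm_*)$ by Lemma 1(i). Also $g_i-r_{j,i}\zeta_j$ is independent of $\zeta_j$, hence of $a_j$. Therefore $g_i'a_j/\sqrt{NV}=tr_{j,i}+O_p(n^{-\eta})$ for all $i,j\le J$. In the basis $e_1,\dots,e_{J+1}$, (A.10) becomes

$$Go_j/\sqrt N=tr_j+\iota_{j+1}+O_p(n^{-\eta}).$$

Let $A$ be the union of the supports of the $b_j$. By Lemma 1(i), $|A|=m_*+O_p(\sqrt{m_*})$. W.h.p. $|A|\le M$ and every $Go_j$ lies in the column space of $W_A$. Now iterate the identity

$$r_j-\frac{t}{1+t^2}(tr_j+\iota_{j+1})=\frac{r_{j+1}}{\sqrt{1+t^2}}.$$

It shows that $e_1$ is within $(1+t^2)^{-J/2}+O_p(n^{-\eta})$ of that column space. Hence

$$Q_A\ge N\{1-(1+t^2)^{-J}\}-O_p(n^{1-\eta}).$$

By (A.2) and (A.9),

$$NJ\log(1+t^2)\ge NJt^2-NJt^4/2\ge c_*m_*-\{C/J+o(1)\}\ell m_*,$$

where $C$ does not depend on $J$. Each of $n^{1-\eta}$, $c\sqrt{m_*}$, and $m_*$ is $o(\ell m_*)$. So (A.6) gives $\Delta(A)\ge\psi(m_*)-\{C/J+o_p(1)\}\ell m_*$. Since $J$ is arbitrary, the lemma follows. ■

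**Proof of Theorem 1.** By passing to subsequences, assume that $\mu$ and $\theta$ converge in $[0,\infty]$. Assume also that $\ell\le(\log c)^2$ either always holds or always fails.

*Part (i).* Using $\alpha_0$ itself if $\theta$ is bounded, and Lemma 5 otherwise,

$$\min_{\alpha\supseteq\alpha_0}\Lambda(\alpha)\le n-\psi(m_*)+o_p(n). \tag{A.11}$$

By Lemma 3(i) we need only consider Category I models with $|\alpha|\le M$. Let $\beta^\alpha=\Sigma_\alpha^{-1}(\Sigma\beta)_\alpha$, extended by zeros, and let $y_\alpha=\varepsilon+X(\beta-\beta^\alpha)$. This vector is independent of $X_\alpha$. Hence $\mathrm{RSS}_\alpha/\|y_\alpha\|^2$ is $\text{Beta}((n-|\alpha|)/2,|\alpha|/2)$, or equals one if $\alpha$ is empty. The proof of Lemma 3(ii) shows that w.h.p., uniformly,

$$\mathrm{RSS}_\alpha\ge\|y_\alpha\|^2e^{-|\alpha|c_*/n-o(1)}.$$

We claim that w.h.p. $\|y_\alpha\|^2\ge(1+\eta)n$ for all these models. Call a uniformly bounded sequence of subsets of $\mathbb R^K$ *thin* if, for each fixed $r>0$, it can be covered by $e^{O(M)}$ balls of radius $r$. Thinness is preserved by sums, scalar multiples, multiplication by $\Sigma$, and uniform approximation.

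It is also preserved by taking all coordinate restrictions $D_\alpha x$ with $|\alpha|\le M$. Indeed, for a center $x$, the entries smaller than $r/\sqrt M$ in modulus contribute norm at most $r$ to $D_\alpha x$. There are $O(M)$ other entries, and they have $e^{O(M)}$ subsets. The uniformly convergent series

$$\beta^\alpha=\kappa^{-1}\sum_{j\ge0}(D_\alpha-\kappa^{-1}D_\alpha\Sigma D_\alpha)^jD_\alpha\Sigma\beta$$

therefore shows that the family $\{\beta^\alpha\}$ is thin.

Take a $2r$-net inside this family, of size $e^{O(M)}=e^{o(n)}$. Every member satisfies $(\beta-\beta^\alpha)'\Sigma(\beta-\beta^\alpha)\ge\min_{k\in\alpha_0}\beta_k^2/\kappa$. Gaussian concentration given $\varepsilon$, with a union bound, proves the claim on the net with a constant that does not depend on $r$. By Lemma 3(i), every other $y_\alpha$ is within $Cr\sqrt n$ of its value at a net point. Taking $r$ small proves the claim.

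Since $|\alpha|c_*/n$ is bounded, (A.5) now gives $\Lambda(\alpha)\ge n-\psi(|\alpha|)+\eta n-o_p(n)$. Comparison with (A.11) proves (i).

*A bound on model size.* Write $\hat A=\hat\alpha\setminus\alpha_0$ and $\hat m=|\hat A|$. W.h.p. $R_n=\hat m$ and $\Delta(\hat A)=\max_A\Delta(A)\ge0$. Lemma 3 gives

$$\Delta(\hat A)\le\psi(\hat m)+C\hat m\log c+n/c^2+O_p(1+\hat m). \tag{A.12}$$

With (A.2), this shows that $\hat m\le M_1$ w.h.p. whenever $\ell\le(\log c)^2$.

Put $\nu=1+\mu$. If $\theta$ is bounded, apply (A.7) and Lemma 4 with $\lambda=2$ and $u=c-1$. They give $\hat m\{1-o_p(1)\}\le F_2(c-1)+O_p(1)$. By Lemma 2,

$$\hat m=O_p(\nu). \tag{A.13}$$

*Parts (ii) and (iii).* Here $c^2\nu/n\to0$, so $Q_{\hat A}^2/N=o_p(\nu)$. Fix $t\in[-1,1]$ and apply Lemmas 2 and 4 with $u=c-t$. Taking first $L$ and then $\lambda$ arbitrarily large gives

$$\Delta(\hat A)+t\hat m\le S(c-t)+o_p(\nu). \tag{A.14}$$

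Let $A^\circ$ attain $F_\infty(c)$. It is a function of $z$, with $|A^\circ|\le F_\infty(c-1)=O_p(\nu)$ and $q_{A^\circ}=O_p(c\nu)$. Hence $\chi_{A^\circ}=N+O_p(\sqrt n+\nu)$, and (A.1) gives

$$Q_{A^\circ}-q_{A^\circ}=O_p(c\nu/\sqrt n+c^2\nu^2/n)=o_p(\nu).$$

By (A.7) and Lemma 2, $\Delta(\hat A)\ge\Delta(A^\circ)=S(c)+o_p(\nu)$.

Let $H(u)=\#\{k:z_k^2>u\}$. Using (A.14) with $t=\pm\tau$, where $0<\tau\le1$, we obtain

$$H(c+\tau)-o_p(\nu)\le\hat m\le H(c-\tau)+o_p(\nu).$$

Since $E\{H(c-\tau)-H(c+\tau)\}\le C\tau\mu$ and $\tau$ is arbitrary, $\hat m=H(c)+o_p(\nu)$. If $\mu\to\infty$, Lemma 1(i) gives $H(c)/\mu\to1$ in probability. This proves (iii).

If $\mu\to\mu_0<\infty$, the integers $\hat m$ and $H(c)$ agree w.h.p. The case $\mu_0=0$ is immediate, so let $\mu_0>0$. We compute the $s$th factorial moment of $H(c)$. Join $j$ and $k$ when $|\Omega_{jk}|>c^{-2}$. This graph has degrees at most $Cc^4$.

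There are $\{1+o(1)\}K^s$ ordered $s$-tuples of distinct indices with no edge. Each has covariance $I+O(c^{-2})$, so its joint exceedance probability is $\{1+o(1)\}p(c)^s$.

There are $O(K^ic^{4s})$ tuples with $i<s$ connected components. On the joint exceedance event, each component has $q\ge c$, and a component containing a pair has $q\ge2c/(1+\rho_0)$. The whole tuple therefore has $q\ge(i+\eta)c$. Since its $q$ is $\chi_s^2$ and $K\asymp\sqrt c\,e^{c/2}$, these tuples contribute $o(1)$. The factorial moment tends to $\mu_0^s$, which proves (ii).

*Part (iv).* We show that

$$\Delta(\hat A)\le\psi(\hat m)+o_p(1)\frac{c^2}{n}(\hat m^2+m_*^2). \tag{A.15}$$

Recall that $c^2m_*/n\asymp\ell\to\infty$. If $\ell>(\log c)^2$, then (A.15) follows from (A.12).

Otherwise $\hat m\le M_1$ w.h.p. Apply Lemma 4 with $u=c_*$ and $\lambda=1+\tau$, where $\tau>0$ is fixed. Lemma 2 gives $F_\lambda(c_*)=O_p(n/c^2)$. For $Q\le Cmc$ and $m\le M_1$, we have $-N\log(1-Q/N)=Q+Q^2/(2N)+o(m)$. Hence

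$$-N\log(1-Q_{\hat A}/N)\le c_*\hat m+C\tau c^2\hat m^2/n+o(\hat m)+O_p(n/c^2).$$

Since $\tau$ is arbitrary, (A.6) yields (A.15).

Combining (A.15), Lemma 5, and (A.2) gives $(\hat m-m_*)^2\le o_p(1)(\hat m^2+m_*^2)$. Thus $\hat m/m_*\to1$ in probability. Finally, $m_*/\mu\le2(\log\theta)/\theta\to0$.

*Part (v).* The upper bound is (A.13). For the lower bound, take any $t_n\to\infty$ with $t_n\le\log c$, and decrease $w$ so that $c$ becomes $c+t_n$. This cannot increase the size of the highest posterior model. Parts (i) and (iii) apply to the new prior, so $R_n\ge\{1+o_p(1)\}\mu e^{-t_n/2}$. Because $t_n$ may diverge arbitrarily slowly, $\mu/R_n=O_p(1)$.

The last assertion of the theorem follows by applying (ii)–(v) along subsequences. ■

## APPENDIX B: Asymptotics for Weak Signals and Nonrandom Designs

Adding a predictor cannot increase the first term of (2). It increases the log determinant by at most $\log(1+\gamma\|X_k\|^2/\hat\sigma^2)$. Whether or not $\hat\alpha$ contains $\alpha_0$, the set $\hat A=\hat\alpha\setminus\alpha_0$ therefore satisfies

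$$\Delta(\hat A)\ge\max_A\Delta(A)-O_p(cK_0),\qquad|R_n-\hat m|\le K_0. \tag{B.1}$$

**Proof of Theorem 2(i).** In both cases $K_0=o(n/c^2)$ and $K_0=o(K)$. Hence $\mathrm{RSS}_{\alpha_0}/N=1+o_p(1/c)$ still holds, and the term $K_0p(u)$ in the proof of Lemma 2 remains negligible. Lemmas 1–5 hold as before, with an additional error $O_p(K_0)$ in (A.6) and (A.7).

Use (B.1) in place of Theorem 1(i). The additional errors are $o_p(\mu)$ in the proof of (iii) and $o_p(m_*)$ in the proof of (iv). They do not affect the bound $\hat m\le M_1$, and they are absorbed in (A.13)–(A.15) and in the matching lower bounds. ■

**Proof of Theorem 2(ii).** Since $K\le n$, we have $\mu=O(\sqrt n)$ and $\theta\to0$. Define $z_k=X_k'(I-P_{\alpha_0})\varepsilon/\sqrt{nv_k}$. Then $z\sim N(0,\Omega)$, so Lemmas 1 and 2 apply, and

$$\mathrm{RSS}_{\alpha_0}-\mathrm{RSS}_{\alpha_0\cup A}=q_A.$$

A union bound gives $q_A\le Cmc$ for all $A$ w.h.p. The eigenvalue bounds hold by assumption. Thus parts (i) and (iii) of Lemma 3 hold with $q_A$ in place of $Q_A$. By (B.1), (A.6), and Lemma 2,

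$$\{0.1c-O_p(1)\}\hat m\le F_\infty(0.9c)+O_p(c)=O_p(n^{0.55}).$$

Hence $\hat m\le M_1$ w.h.p., and $\|P_{\hat\alpha\cup\alpha_0}\varepsilon\|^2=o_p(n)$.

If $\hat\alpha$ omitted a true predictor $k$, then

$$\mathrm{RSS}_{\hat\alpha}-\mathrm{RSS}_{\hat\alpha\cup\alpha_0}\ge\{|\beta_k|\sqrt{n/\kappa}-o_p(\sqrt n)\}^2.$$

By (A.5), this contradicts the optimality of $\hat\alpha$ w.h.p., which proves part (i) of Theorem 1. The proofs of parts (ii) and (iii) now apply, with Lemma 4 replaced by the defining inequality $q_A+d_A-um\le F_\infty(u)$. ■
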